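# Federated Learning in Unreliable Wireless Networks: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmission failures change how often each client contributes to federated learning (FL), and with heterogeneous data this biases the trained model. Wang, Ji, Zhou, Xiao and Chang quantified the effect by a non-convex convergence bound that separates feature heterogeneity from label heterogeneity. This paper gives a short proof of their bound, with smaller constants. Convexity of the quadratic upper model of the cost reduces the random aggregation to a deterministic estimate for one client. That estimate follows from one linear inequality for the largest gradient on the client's path. No second-moment lemma for the aggregate and no recursion for the client drift is needed. We use the bounded-gradient assumption in the class-wise form on which the original proof relies, and show by example that the bound is false under the weaker wording that was printed.

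## 1 Introduction

Training models on data held by mobile devices is a central task at the wireless edge. In federated learning (FL), the devices take several gradient steps locally and a server averages the results [1]. In practice, only a few clients are selected in each iteration, and some of their uploads are lost.

When the clients hold different data, these losses shift the objective that FL effectively minimizes. Wang *et al.* [2, Theorem 1] bounded the resulting bias by two chi-square divergences, one between client weights and one between label distributions. Their client selection method, FedCote, minimizes the second. However, their proof passes through separate lemmas on the expected aggregate, an inner product, a second moment and the accumulated client drift. We show that one estimate for a single client can take the place of this chain.

### 1.1 Related work

Most non-convex analyses of FL expand the smoothness inequality at the aggregated model and then control sums of squared drifts. For example, FedNova [3] used this route to obtain a chi-square bias term, and FedToe [4] introduced effective appearance probabilities to handle outages. The proof in [2] builds on both. Drift lemmas also underlie the analyses in [5], [6] and, recently, [7]. These works treat stochastic gradients, whereas the theorem of [2] concerns full gradients. The follow-up work [8] obtains per-realization guarantees by absorbing selection and failures into the aggregation weights. We use this representation too, which also appears in [6].

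Short arguments are available in more restricted settings. For instance, no drift arises with one local step [9]. With several steps, a uniform bound on the local gradients controls the drift at once, as in [10]. However, this leaves an error proportional to the gradient bound even for identical clients, and the theorem of [2] has no such term. Deterministic drift bounds for a single iteration are proved by induction in [11], without a convergence statement across iterations.

Our tools are classical. Treating several small steps as one gradient step with a gradient-dependent error is the approach of Bertsekas and Tsitsiklis [12] to incremental methods. FedProx [13] likewise bounds a client's displacement by its initial gradient. Bounding a maximum along a path in terms of itself is a standard device for differential equations, and applying Jensen's inequality to a convex majorant is standard in majorization–minimization. The feature–label decomposition is due to [2]. Our contribution is to arrange these tools so that most of the usual calculation disappears.

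### 1.2 Contributions

1) **Reduction to one client:** We apply convexity once, to the whole quadratic upper model, before expanding anything. The randomness of the network then enters only through linearity of expectation.

2) **No drift recursion:** The largest gradient norm $M$ on a local path starting at $\mathbf w$ satisfies $M\le\|\nabla F_i(\mathbf w)\|+M/6$. This replaces the nested sums of squared drifts.

3) **The full bound:** We recover every term of [2, Theorem 1] with a smaller constant, together with its extension to time-varying failure probabilities. We also identify the form of the gradient assumption that the theorem needs.

**Synopsis:** Section 2 describes the algorithm. Section 3 states the results and compares the two proofs. Section 4 concludes. Appendices A–C contain the complete convergence proof, and Appendix D contains the example.

## 2 FL under Transmission Failure

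### 2.1 FL Algorithm

A server and $N$ clients aim to minimize

$$F(\mathbf w)=\sum_{i=1}^N p_iF_i(\mathbf w),\qquad p_i>0,\quad \sum_{i=1}^N p_i=1. \tag{1}$$

In iteration $r=1,\dots,R$, the server draws $K$ clients with replacement from a distribution $\{s_i\}$ and sends them $\bar{\mathbf w}_{r-1}$. Client $i$ takes $E$ full gradient steps with learning rate $\gamma>0$:

$$\mathbf w_i^{r,0}=\bar{\mathbf w}_{r-1},\qquad \mathbf w_i^{r,t+1}=\mathbf w_i^{r,t}-\gamma\nabla F_i(\mathbf w_i^{r,t}),\quad 0\le t<E. \tag{2}$$

We define (2) for all clients, selected or not. Each $\mathbf w_i^{r,E}$ is then a deterministic function of $\bar{\mathbf w}_{r-1}$. We write $T=RE$.

### 2.2 Transmission Failure

An upload from client $i$ fails with probability $\epsilon_i$. If all $K$ uploads fail, they are repeated until one arrives. As in [2], this is understood to terminate. The server averages the models it receives, so

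$$\bar{\mathbf w}_r=\sum_{i=1}^N\lambda_i^r\,\mathbf w_i^{r,E}, \tag{3}$$

where $\lambda_i^r$ is the fraction of the received models that came from client $i$.

The random probability vector $\boldsymbol\lambda^r$ is independent of $\bar{\mathbf w}_{r-1}$. Put $\bar\beta_i=\mathbb E[\lambda_i^r]$. This is the coefficient of $\mathbf w_i^{r,E}$ in the expected aggregate, which is how [2] defines the *effective appearance probability*. No formula for it will be needed.

## 3 Why Does One Client Suffice?

### 3.1 Data Heterogeneity

Suppose there are $C$ classes. Class $c$ has proportion $\alpha_{i,c}$ at client $i$ and proportion $\alpha_{g,c}=\sum_ip_i\alpha_{i,c}>0$ overall. With class-wise costs $F_{i,c}$ and $F_{g,c}$,

$$\nabla F_i=\sum_{c}\alpha_{i,c}\nabla F_{i,c},\qquad \nabla F=\sum_{c}\alpha_{g,c}\nabla F_{g,c}. \tag{4}$$

The effective label distribution is $\bar\alpha_c=\sum_i\bar\beta_i\alpha_{i,c}$. For probability vectors $\mathbf a$ and $\mathbf b$ with $\mathbf b>0$, let $\chi^2_{\mathbf a\|\mathbf b}=\sum_k(a_k-b_k)^2/b_k$.

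**Assumption 1.** $\|\nabla F_{i,c}(\mathbf w)-\nabla F_{g,c}(\mathbf w)\|^2\le V_{i,c}^2$ for all $\mathbf w$, whenever $\alpha_{i,c}>0$.

**Assumption 2.** $\sum_c\alpha_{g,c}\|\nabla F_{g,c}(\mathbf w)\|^2\le G^2$ for all $\mathbf w$.

In [2], Assumption 2 is printed as $\|\nabla F(\mathbf w)\|^2\le G^2$. The class-wise form above is the one used in Corollary 1 and Appendix C of [2], and its left side is the quantity measured as $G^2$ in Section 3.3 there. Proposition 2 below shows that the printed form is insufficient.

Two quantities summarize the heterogeneity and the bias:

$$H=\sum_i\bar\beta_i\Big(\sum_c\alpha_{i,c}V_{i,c}^2+\chi^2_{\boldsymbol\alpha_i\|\boldsymbol\alpha_g}G^2\Big), \tag{5a}$$

$$B=\chi^2_{\bar{\boldsymbol\beta}\|\mathbf p}\sum_{i,c}p_i\alpha_{i,c}V_{i,c}^2+\chi^2_{\bar{\boldsymbol\alpha}\|\boldsymbol\alpha_g}G^2. \tag{5b}$$

The next two estimates appear separately in [2]. We derive both from one decomposition.

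**Proposition 1.** *Under Assumptions 1 and 2, the deviations $\mathbf e_i=\nabla F_i(\mathbf w)-\nabla F(\mathbf w)$ satisfy, at every $\mathbf w$,*

$$\sum_i\bar\beta_i\|\mathbf e_i\|^2\le2H,\qquad \Big\|\sum_i\bar\beta_i\mathbf e_i\Big\|^2\le2B. \tag{6}$$

*Proof:* See Appendix A. ∎

### 3.2 Convergence Rate

#### 3.2.1 Assumptions

The remaining assumptions are those of [2].

**Assumption 3.** $F_i\ge\underline F>-\infty$ for every $i$.

**Assumption 4.** Every $F_i$ is differentiable with an $L$-Lipschitz gradient. In particular, $F_i(\mathbf x)\le F_i(\mathbf w)+\langle\nabla F_i(\mathbf w),\mathbf x-\mathbf w\rangle+\frac L2\|\mathbf x-\mathbf w\|^2$.

Averaging the last inequality with weights $p_i$ gives

$$F(\mathbf x)\le Q_{\mathbf w}(\mathbf x)\triangleq F(\mathbf w)+\langle\nabla F(\mathbf w),\mathbf x-\mathbf w\rangle+\frac L2\|\mathbf x-\mathbf w\|^2. \tag{7}$$

The upper model $Q_{\mathbf w}$ is convex even when $F$ is not. It is therefore enough to bound it at each local model separately.

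#### 3.2.2 Theoretical Results

**Lemma 1.** *Let Assumption 4 hold, and let $h=\gamma E$ satisfy $Lh\le1/6$. Write $\mathbf w=\bar{\mathbf w}_{r-1}$, $\mathbf g=\nabla F(\mathbf w)$ and $\mathbf e_i=\nabla F_i(\mathbf w)-\mathbf g$. Then, for every client $i$,*

$$Q_{\mathbf w}(\mathbf w_i^{r,E})\le F(\mathbf w)-h\langle\mathbf g,\mathbf g+\mathbf e_i\rangle+3Lh^2\big(\|\mathbf g\|^2+\|\mathbf e_i\|^2\big). \tag{8}$$

*Proof:* See Appendix B. ∎

Averaging (8) over the clients gives the main result.

**Theorem 1.** *Let Assumptions 1–4 hold, and put $\Delta=\mathbb E[F(\bar{\mathbf w}_0)]-\underline F$. If $\gamma EL\le1/6$, then*

$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(\bar{\mathbf w}_{r-1})\|^2\le\frac{4\Delta}{\gamma T}+24\gamma EL\,H+8B. \tag{9}$$

*In particular, if $T\ge K^3$, $E\le T^{1/4}/K^{3/4}$ and $\gamma=K^{1/2}/(6LT^{1/2})$, then*

$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla F(\bar{\mathbf w}_{r-1})\|^2\le\frac{24L\Delta}{(TK)^{1/2}}+\frac{4H}{(TK)^{1/4}}+8B. \tag{10}$$

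*Proof:* See Appendix C. ∎

For the same parameters, [2, Theorem 1] bounds the left side of (10) by

$$\frac{2484L\Delta}{55(TK)^{1/2}}+\Big(\frac{276}{55(TK)^{1/4}}+\frac{24}{55(TK)^{1/2}}+\frac{4}{55(TK)^{3/4}}\Big)\tilde H+\frac{828}{55}B, \tag{11}$$

where $\tilde H=\sum_i\bar\beta_i\sum_c\big(\alpha_{i,c}V_{i,c}^2+\chi^2_{\boldsymbol\alpha_i\|\boldsymbol\alpha_g}G^2\big)$. Here $H\le\tilde H$, because $\tilde H$ counts the label term $C$ times. Also $24<2484/55$, $4<276/55$ and $8<828/55$. Hence **(10) implies the bound (11) term by term.**

The two proofs differ in three ways.

- First, [2] expands the smoothness inequality at the random aggregate and bounds its inner-product and second-moment terms separately (Lemmas 2 and 3 there). Here, convexity of $Q_{\mathbf w}$ removes the aggregate in one line. The enumeration of selections and failure patterns (Lemma 1 there) is also unnecessary.
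- Second, both of those terms leave a sum of squared drifts. In [2] it is bounded by interchanging a double sum and solving the resulting inequality (Lemma 4 there). Here, one maximum controls the whole local path, and that sum never arises.
- Third, the one-iteration inequality in [2] has coefficients that are rational functions of $\gamma EL$. In (8), all error terms share the coefficient $3Lh^2$, so the final constants can be read off directly.

**Remark 1.** The proof treats one iteration at a time. If the selection or failure probabilities depend on $r$, define $H_r$ and $B_r$ by (5) with $\bar\beta_i^r=\mathbb E[\lambda_i^r]$. The same proof gives (9) and (10) with $H$ and $B$ replaced by $\frac1R\sum_rH_r$ and $\frac1R\sum_rB_r$. This implies [2, Theorem 2]. Failures of different clients within an iteration may be arbitrarily correlated.

### 3.3 Role of the Class-Wise Gradient Bound

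The global gradient gives little weight to a rare class, so a bound on it does not adequately control the effect of losing that class.

**Proposition 2.** *If Assumption 2 is replaced by $\|\nabla F(\mathbf w)\|^2\le G^2$, the bound (11) can fail.*

*Proof:* See Appendix D. ∎

Thus no proof can establish (11) under the printed wording. Theorem 1 establishes it under the hypothesis that the original proof uses.

## 4 Conclusion

We have reproved the convergence bound of [2] for FL under transmission failures, with smaller constants. The proof consists of a heterogeneity estimate, a deterministic estimate for one client, and an average.

Like the original theorem, our result concerns full local gradients. The convexity step discards the variance reduction gained by averaging several models, which (11) does not use. A comparably short argument that retains this gain for mini-batch gradients is a natural next step.

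## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] Y. Wang, W. Ji, J. Zhou, F. Xiao, and T.-H. Chang, "Robust federated learning in unreliable wireless networks: A client selection approach," *IEEE Trans. Mobile Comput.*; arXiv:2502.17260.

[3] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *Proc. NeurIPS*, 2020.

[4] Y. Wang, Y. Xu, Q. Shi, and T.-H. Chang, "Quantized federated learning under transmission delay and outage constraints," *IEEE J. Sel. Areas Commun.*, 2022; arXiv:2106.09397.

[5] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

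[6] S. Wang and M. Ji, "A unified analysis of federated learning with arbitrary client participation," in *Proc. NeurIPS*, 2022; arXiv:2205.13648.

[7] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under the ABC variance condition," arXiv:2611.14239, 2026.

[8] Y. Wang, Z. Dai, S. Wang, J. Zhou, F. Xiao, T. Q. S. Quek, and T.-H. Chang, "Robust federated fine-tuning in heterogeneous networks with unreliable connections: An aggregation view," arXiv:2512.22035, 2025.

[9] M. F. Ul Abrar and N. Michelusi, "Biased federated learning under wireless heterogeneity," arXiv:2503.06078, 2025.

[10] K. Li, J.-I. Park, C. Joe-Wong, W. Ni, and F. Dressler, "FedLNS: Leverage LayerNorm signature modeling to mitigate adversarial manipulation in federated LLMs," arXiv:2608.18736, 2026.

[11] F. Lucchetti and M. Völp, "CovFedAvg: Local low-loss curves and federated model selection," arXiv:2610.39902, 2026.

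[12] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, vol. 10, no. 3, pp. 627–642, 2000.

[13] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith, "Federated optimization in heterogeneous networks," in *Proc. MLSys*, 2020.

## Appendix A: Proof of Proposition 1

For any vectors $\mathbf x_k$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_k(a_k-b_k)\mathbf x_k\Big\|^2\le\chi^2_{\mathbf a\|\mathbf b}\sum_kb_k\|\mathbf x_k\|^2. \tag{12}$$

Let $\mathbf u_i=\sum_c\alpha_{i,c}(\nabla F_{i,c}-\nabla F_{g,c})$, with all gradients taken at $\mathbf w$. By Jensen's inequality and Assumption 1, $\|\mathbf u_i\|^2\le\sum_c\alpha_{i,c}V_{i,c}^2$. By (4),

$$\mathbf e_i=\mathbf u_i+\sum_c(\alpha_{i,c}-\alpha_{g,c})\nabla F_{g,c}. \tag{13}$$

Averaging (13) with weights $p_i$ shows that $\sum_ip_i\mathbf u_i=\mathbf 0$. Averaging it with weights $\bar\beta_i$ therefore gives

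$$\sum_i\bar\beta_i\mathbf e_i=\sum_i(\bar\beta_i-p_i)\mathbf u_i+\sum_c(\bar\alpha_c-\alpha_{g,c})\nabla F_{g,c}. \tag{14}$$

Apply $\|\mathbf x+\mathbf y\|^2\le2\|\mathbf x\|^2+2\|\mathbf y\|^2$ to (13) and (14), and then use (12) and Assumption 2:

$$\|\mathbf e_i\|^2\le2\|\mathbf u_i\|^2+2\chi^2_{\boldsymbol\alpha_i\|\boldsymbol\alpha_g}G^2,\qquad
\Big\|\sum_i\bar\beta_i\mathbf e_i\Big\|^2\le2\chi^2_{\bar{\boldsymbol\beta}\|\mathbf p}\sum_ip_i\|\mathbf u_i\|^2+2\chi^2_{\bar{\boldsymbol\alpha}\|\boldsymbol\alpha_g}G^2.$$

The bound on $\|\mathbf u_i\|^2$ now yields (6). ∎

## Appendix B: Proof of Lemma 1

Write $\mathbf x_t=\mathbf w_i^{r,t}$ and $M=\max_{0\le t<E}\|\nabla F_i(\mathbf x_t)\|$. Every step has length at most $\gamma M$, so for $0\le t\le E$,

$$\|\mathbf x_t-\mathbf w\|\le\gamma tM,\qquad\|\nabla F_i(\mathbf x_t)-\nabla F_i(\mathbf w)\|\le L\gamma tM. \tag{15}$$

Since $L\gamma t\le1/6$, the second bound gives $M\le\|\nabla F_i(\mathbf w)\|+M/6$. Thus $M\le\frac65S$, where $S=\|\mathbf g\|+\|\mathbf e_i\|$. By (2) and (7),

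$$\begin{aligned}
Q_{\mathbf w}(\mathbf x_E)-F(\mathbf w)+h\langle\mathbf g,\nabla F_i(\mathbf w)\rangle
&=\gamma\sum_{t=0}^{E-1}\langle\mathbf g,\nabla F_i(\mathbf w)-\nabla F_i(\mathbf x_t)\rangle+\frac L2\|\mathbf x_E-\mathbf w\|^2\\
&\overset{(a)}{\le}\frac{Lh^2}{2}\big(\|\mathbf g\|M+M^2\big)\overset{(b)}{\le}\frac32Lh^2S^2,
\end{aligned}$$

where (a) uses (15) and $\sum_{t<E}t\le E^2/2$, and (b) uses $\|\mathbf g\|\le S$ and $\frac65+\frac{36}{25}<3$. Since $S^2\le2(\|\mathbf g\|^2+\|\mathbf e_i\|^2)$, this proves (8). ∎

## Appendix C: Proof of Theorem 1

By conditioning, we may take $\bar{\mathbf w}_0$ to be fixed. Each iterate then takes finitely many values, so all expectations are finite. In the notation of Lemma 1, (3), (7) and convexity give

$$F(\bar{\mathbf w}_r)\le Q_{\mathbf w}(\bar{\mathbf w}_r)\le\sum_i\lambda_i^r\,Q_{\mathbf w}(\mathbf w_i^{r,E}).$$

Given $\mathbf w=\bar{\mathbf w}_{r-1}$, only the weights on the right are random, and their means are $\bar\beta_i$. With $\bar{\mathbf e}=\sum_i\bar\beta_i\mathbf e_i$, Lemma 1 yields

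$$\begin{aligned}
\mathbb E[F(\bar{\mathbf w}_r)\mid\mathbf w]-F(\mathbf w)
&\le-h\|\mathbf g\|^2-h\langle\mathbf g,\bar{\mathbf e}\rangle+3Lh^2\Big(\|\mathbf g\|^2+\sum_i\bar\beta_i\|\mathbf e_i\|^2\Big)\\
&\overset{(a)}{\le}-\frac h4\|\mathbf g\|^2+6Lh^2H+2hB,
\end{aligned}$$

where (a) uses $-\langle\mathbf g,\bar{\mathbf e}\rangle\le\frac14\|\mathbf g\|^2+\|\bar{\mathbf e}\|^2$, $3Lh\le\frac12$ and (6).

Take expectations, sum over $r$, and use $F(\bar{\mathbf w}_R)\ge\underline F$. Dividing by $hR/4=\gamma T/4$ gives (9). For the stated parameters, $\gamma T=(TK)^{1/2}/(6L)$ and $\gamma EL\le\frac16(TK)^{-1/4}\le\frac16$, so (10) follows. ∎

## Appendix D: Proof of Proposition 2

Take $N=C=2$ and $K=E=1$. Let client $i$ hold exactly the samples of class $i$, and set

$$\mathbf p=\boldsymbol\alpha_g=\Big(\frac{19}{20},\frac1{20}\Big),\qquad F_1(w)=0,\qquad F_2(w)=1+\sin w,\qquad w\in\mathbb R.$$

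Assumptions 1, 3 and 4 hold with $V_{i,c}=0$, $\underline F=0$ and $L=1$. Since $F'(w)=\frac1{20}\cos w$, the printed gradient bound holds with $G=\frac1{20}$. The conditions on $T$ and $E$ hold for every $T\ge1$.

Let $\mathbf s=(1,0)$, $\epsilon_1=\epsilon_2=0$ and $\bar w_0=0$. The model never moves, so the average squared gradient equals $G^2$ for every $T$. On the other hand, $\bar{\boldsymbol\alpha}=(1,0)$, and so $\chi^2_{\bar{\boldsymbol\alpha}\|\boldsymbol\alpha_g}=\frac1{380}+\frac1{20}=\frac1{19}$. As $T\to\infty$, (11) tends to

$$\frac{828}{55\cdot19}G^2=\frac{828}{1045}G^2<G^2.$$

The bound therefore fails for large $T$. For such a fixed $T$, both sides are continuous in $\mathbf s$, so it also fails for all sufficiently small $s_2>0$. ∎
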